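# Recursive Differencing: A Short Proof of Bias Reduction with Regular Kernels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Root-$N$ inference based on an estimated conditional expectation usually requires that estimate to have a small bias. Shen and Klein (2017) reduce the bias of an ordinary nonnegative kernel estimator by a recursion. Their main result, Theorem 1, concerns the stage $k$ estimator with $d$ continuous regressors and window $h\asymp N^{-r}$, $0<r<1/(4d)$. It asserts that the density-weighted estimation error, after a modification of size $o_p(N^{-1/2})$, has expectation $O(h^{2k})+o(N^{-1/2})$. It also gives a uniform convergence rate.

The difficulty is that every stage divides by a random density estimate. Their proof, in Lemmas 1–7 and 10, expands these denominators in geometric series and writes the outcome as multiple sums over the sample. It then bounds expectations by classifying coincidences among the indices. A further expansion deals with trimming.

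Here we give a proof that needs none of these expansions. We regard the conditional bias as a function of the empirical distribution and replace the observations by their common law, one at a time. Each replacement has a first order effect with mean zero and a second order effect of size $(Nh^d)^{-2}$. The total cost is $O(N^{-1}h^{-2d})$, which is $o(N^{-1/2})$ exactly when $r<1/(4d)$.

We assume i.i.d. data with $E(Y^2)<\infty$. On a neighborhood of the interior trimming set, the density must be bounded away from zero, and it and the regression function must have $2k$ bounded derivatives. The kernel is symmetric, with bounded variation and sufficiently thin tails. Shen and Klein do not list the neighborhood, variation and tail conditions, and Section 3.2 explains why we state them. Our conclusions are somewhat stronger than theirs: the bias bound holds for the unmodified estimator, and the uniform rate is faster.

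Several ingredients are known. The recursion is Tukey's (1977) twicing, iterated, which is also $L_2$ boosting (Bühlmann and Yu (2003), Di Marzio and Taylor (2008)). The closest earlier proof is that of Park, Lee and Ha (2009). For a scalar regressor, they show that each stage gains a factor $h^2$ in the conditional bias, up to a random term $O_p(\sqrt{h\log N/N})$. Our Lemma 3 and the induction behind the uniform rate follow their idea. For $d\ge2$, the corresponding random term, of size $h/\sqrt{Nh^d}$, is no longer $o(N^{-1/2})$, so one must show that it cancels in expectation.

For that step we use the replacement method of Lindeberg (1922), with the interpolating measures of Jourdain and Tse (2021). Chassagneux, Szpruch and Tse (2022) give related $O(1/N)$ bias bounds for smooth functionals of empirical measures. Our contribution is to show that the recursion, once localized, is such a functional, with a second derivative of order $h^{-2d}$ for every configuration of the data.

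Section 2 describes the estimator. Section 3 states the theorem and its version for index models trimmed on the index, and Section 4 concludes. The Appendix contains the proofs. We do not reprove Shen and Klein's application to asymptotic normality (their Theorem 3). Our numbering and comparisons refer to their working paper, of which Shen and Klein (2024) is the journal version.

## 2 The Estimator

Let $K_{js}(w)\ge0$ be the weight that stage $j$ gives to observation $s$ at the target point $w$. Starting from $\hat M_0\equiv0$, recursive differencing sets

$$
\hat M_j(w)\equiv\frac{\sum_s\big[Y_s-(\hat M_{j-1}(W_s)-\hat M_{j-1}(w))\big]K_{js}(w)}{\sum_sK_{js}(w)}.
$$

Equivalently, each stage adds a weighted average of the current residuals:

$$
\hat M_j(w)=\hat M_{j-1}(w)+\frac{\sum_s\big[Y_s-\hat M_{j-1}(W_s)\big]K_{js}(w)}{\sum_sK_{js}(w)}. \tag{1}
$$

We take the last ratio to be zero if its denominator vanishes. With $Y^*\equiv\max_s|Y_s|$, induction gives, for every sample,

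$$
\sup_w|\hat M_j(w)|\le(2^j-1)Y^*. \tag{2}
$$

To see the plan of the proof, suppose that every stage uses the same smoother $S$. By (1), the error at stage $k$ is $-(I-S)^kM$ plus a term with conditional mean zero. When $S$ averages over the population, each factor $I-S$ trades two derivatives for a factor $h^2$. The replacement argument transfers this bound from the population to the expectation over samples.

## 3 Large Sample Results

### 3.1 Definitions and Notation

**D1) Conditional Expectations.** Let $W\equiv(X,Z)$, where $X\in\mathbb R^d$ is continuous and $Z$ has finite support. Write $g(x,z)$ for their joint density and $w\equiv(x,z)$. Let $M(w)\equiv E(Y|W=w)$ and $\varepsilon_s\equiv Y_s-M(W_s)$.

**D2) Trimming.** Fix $0<\lambda_1<\lambda_1^I<\lambda_2^I<\lambda_2<1$. Let $\mathcal C^I$ be the open box whose sides run between the $\lambda_1^I$ and $\lambda_2^I$ population quantiles of the coordinates of $X$. Let $\hat{\mathcal C}$ be the box formed in the same way from the $\lambda_1$ and $\lambda_2$ sample quantiles.

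**D3) Kernel.** For positive constants $s_1,\dots,s_d$, let

$$
K_h(y)\equiv\prod_{l=1}^d\frac1{s_lh}\,\phi\Big(\frac{y_l}{s_lh}\Big),\qquad K_{js}(w)\equiv\tau_{js}\,1\{Z_s=z\}\,K_h(x-X_s).
$$

Here $\tau_{1s}\equiv1$, and $\tau_{js}\equiv1\{X_s\in\hat{\mathcal C}\}$ for $j>1$. The proof is unchanged if stage 1 is also trimmed.

**D4) Estimators.** For a fixed stage $k\ge1$, define $\hat M_k$ by (1) and let $\hat g(w)\equiv N^{-1}\sum_sK_{ks}(w)$.

### 3.2 Assumptions

**A1)** The observations $(Y_s,W_s)$, $s=1,\dots,N$, are i.i.d., and $E(Y^2)<\infty$.

**A2)** There is an open set $U$ containing the closure of $\mathcal C^I$ on which, for each $z$, the functions $g(\cdot,z)$ and $M(\cdot,z)$ and their partial derivatives up to order $2k$ are bounded, and $g(\cdot,z)\ge c>0$.

**A3)** The window satisfies $h\asymp N^{-r}$ with $0<r<1/(4d)$.

**A4)** The function $\phi$ is a symmetric density of bounded variation, and $\phi(u)=O(|u|^{-d-3/(2r)})$ as $|u|\to\infty$.

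Assumption A1 weakens Shen and Klein's requirement of $m>4$ moments, and A3 is their window condition. Their conditions on the density given $Y$ yield the density conditions in A2 by averaging over $Y$. Two further points need comment.

First, they print their smoothness conditions for $\mathcal C^I$ only, although their proof uses them on the larger trimming set. A neighborhood is needed. Take $d=k=1$, $X$ normal and $Y$ binary, with $M=1/4$ on $\mathcal C^I$ and $M=3/4$ elsewhere. At points of $\mathcal C^I$ within $o(h)$ of an endpoint, $\hat M_1$ tends to $1/2$, so uniform convergence fails.

Second, they define $\phi$ only as a symmetric density. However, their Lemma 2 uses rapid decay of its tails, and they take uniform rates for kernel averages from the literature. Assumption A4 makes both requirements explicit, bounded variation being the classical condition for such rates (Nadaraya (1965)). Some tail condition is needed. With the Cauchy kernel, the stage 1 error at a strict global minimum of a smooth $M$ has exact order $h$, which contradicts c) below when $r<1/6$. The normal kernel and all compactly supported symmetric densities of bounded variation satisfy A4 for every $r$.

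### 3.3 Main Theorems

Suprema over $w$ are taken over $x\in\mathcal C^I$ and the support of $Z$.

**Theorem 1.** *Assume A1)–A4). Then, for both $\omega=\hat g(w)$ and $\omega=1$,*

$$
\sup_w\Big|E\big[\omega\,(\hat M_k(w)-M(w))\big]\Big|=O\Big(h^{2k}+\frac1{Nh^{2d}}\Big), \tag{3}
$$

*and*

$$
\sup_w\big|\hat M_k(w)-M(w)\big|=O_p\Big(h^{2k}+\frac1{\sqrt N\,h^{d}}\Big). \tag{4}
$$

*In particular, the three assertions of Shen and Klein's Theorem 1 hold with $\hat M_k^*\equiv\hat M_k$ and any $m>0$:*

$$
\begin{aligned}
a)&:\ \sup_w\big|\hat g(w)(\hat M_k^*(w)-\hat M_k(w))\big|=o_p(N^{-1/2}),\\
b)&:\ \sup_w\big|E[\hat g(w)(\hat M_k^*(w)-M(w))]\big|=O(h^{2k})+o(N^{-1/2}),\\
c)&:\ \sup_w\big|\hat M_k(w)-M(w)\big|=O_p(h^{2k})+O_p\big(N^{-(\frac12-rd-\frac1{m+2})}\big).
\end{aligned}
$$

Part a) would allow $\hat M_k^*$ to be altered at will on events of small probability. Taking $\hat M_k^*=\hat M_k$ makes b) a statement about the estimator that is actually computed.

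For an index model, let $V(W;\theta)\in\mathbb R^d$ be the index. Let $\hat M_k(v;\theta)$ be the estimator (1) computed from the pairs $(Y_s,V(W_s;\theta))$, with trimming on the index.

**Theorem 2.** *Suppose that A1)–A4) hold with $V(W;\theta_0)$ in place of $X$ and with no discrete regressor. Then $\hat M_k(v;\theta_0)$, as an estimator of $E(Y|V(W;\theta_0)=v)$, satisfies (3) and (4). With $\hat M_k^*(v;\theta)\equiv\hat M_k(v;\theta)$, part a) holds uniformly in $\theta$, and b) and c) hold at $\theta_0$.*

Index trimming is the kind that Shen and Klein use with optimal windows. Their definition D8 instead trims on $X$ inside the index smoother. The relevant density is then that of the index among the retained observations. It can have kinks even when the index density is smooth, as for a sum of two independent normals restricted to a square. We make no claim for that variant.

## 4 Conclusions

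Under A1)–A4), the bias of recursive differencing has two sources. The population recursion contributes $O(h^{2k})$, by a second order Taylor expansion at each stage. Sampling the regressors contributes $O(N^{-1}h^{-2d})$, by a second order Taylor expansion at each observation. Since the argument differentiates a product of $k$ operators without multiplying it out, it is the same for every stage and dimension.

## 5 Appendix

As $Z$ has finite support, we fix $z$ and write $g(x)$ for $g(x,z)$. Throughout, $N$ is large, and constants do not depend on $N$, $x$ or the sample. On $\mathbb R^d$, $|\cdot|$ is the maximum norm.

**Boxes.** For $0\le j\le k$, let $B_j$ be the open box obtained by moving each face of $\mathcal C^I$ outward by $(k-j)\delta$, so that $B_k=\mathcal C^I$. The marginal distribution functions $F_l$ of $X$ are continuous. We may therefore fix $\delta>0$ so small that $B_0\subset U$ and each side $(\alpha_l,\beta_l)$ of $B_0$ satisfies

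$$
\lambda_1<F_l(\alpha_l)\le F_l(\beta_l)<\lambda_2. \tag{5}
$$

Let $L_h(y)\equiv K_h(y)1\{|y|\le\delta\}$ and $b_0(x)\equiv M(x,z)1\{x\in B_0\}$.

**Measures.** Let $\pi_s$ be the unit mass at $X_s$ if $Z_s=z$, and the zero measure otherwise. Put $P_N\equiv N^{-1}\sum_s\pi_s$ and $P\equiv E\pi_s$, so that $P$ has density $g$. For a finite signed measure $\mu$ and a bounded Borel function $f$, define

$$
A_\mu f(x)\equiv\int L_h(x-y)f(y)\,\mu(dy),\qquad g_\mu\equiv A_\mu1.
$$

A subscript $N$ abbreviates $P_N$. With $\bar c\equiv\sup_Ug$, we have $c/2\le g_P\le\bar c$ on $B_1$, because $\int L_h\to1$.

**Smoothers.** Fix a smooth function $\psi$ on $\mathbb R$, with compact support in $(0,\infty)$, such that $0\le\psi(t)\le1/t$ for $t>0$ and $\psi(t)=1/t$ on $J\equiv[c/4,2\bar c]$. For $\mu\ge0$, define

$$
S_\mu f\equiv\psi(g_\mu)\,A_\mu f.
$$

This is the usual kernel average wherever $g_\mu\in J$. Since $|A_\mu f|\le g_\mu\sup|f|$, the operator $S_\mu$ has norm at most one in the supremum norm. Since $L_h$ vanishes for $|y|>\delta$, we also have

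$$
\sup_{B_j}|(I-S_\mu)f|\le2\sup_{B_{j-1}}|f|,\qquad1\le j\le k. \tag{6}
$$

Finally, let $b_j\equiv(I-S_P)^jb_0$, which is nonrandom and uniformly bounded for $j\le k$, and let

$$
\xi(x)\equiv\psi(g_N(x))\,\frac1N\sum_s1\{Z_s=z\}L_h(x-X_s)\,\varepsilon_s.
$$

### 5.1 Proofs of Main Theorems

**Proof of Theorem 1.** Lemma 2 provides an event $G$, determined by $W_1,\dots,W_N$, with $\Pr(G^c)=O(N^{-p})$ for every $p$. On $G$, uniformly for $x\in\mathcal C^I$, we have $g_N(x)\in J$, $\hat g(w)=g_N(x)+O(N^{-3/2})$, and

$$
\hat M_k(w)-M(w)=-(I-S_N)^kb_0(x)+\sum_{j=0}^{k-1}(I-S_N)^j\xi(x)+O(N^{-3/2}Y^*). \tag{7}
$$

Note also that $E(Y^{*2})\le NE(Y^2)$.

*Proof of (3).* Let $\chi(t)\equiv t^2\psi(t)$ if $\omega=\hat g(w)$, and $\chi\equiv1$ if $\omega=1$. In either case, $\omega=\chi(g_N(x))+O(N^{-3/2})$ on $G$. Define the uniformly bounded functional

$$
T(\mu)\equiv\chi(g_\mu(x))\,\big[(I-S_\mu)^kb_0\big](x),\qquad\mu\ge0. \tag{8}
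$$

By (2) and Cauchy–Schwarz, $G^c$ contributes at most $Ch^{-d}N^{1/2}\Pr(G^c)^{1/2}=O(1/N)$ to the expectation in (3). On $G$, multiply (7) by $\omega$. The sum over $j$ is linear in the $\varepsilon_s$, and its coefficients, like $\omega$ and $G$, are determined by the regressors. It therefore contributes zero. The remainder contributes $O(1/N)$. Hence

$$
E\big[\omega(\hat M_k(w)-M(w))\big]=-E[1_GT(P_N)]+O(1/N)=-E\,T(P_N)+O(1/N).
$$

Lemma 4 gives $E\,T(P_N)=T(P)+O(N^{-1}h^{-2d})$, and Lemma 3 gives $T(P)=O(h^{2k})$. This proves (3).

*Proof of (4).* By telescoping,

$$
(I-S_N)^kb_0=b_k-\sum_{j=0}^{k-1}(I-S_N)^{k-1-j}(S_N-S_P)b_j.
$$

In view of (6), (7) and Lemma 3, it suffices to show that $\xi$ and each $(S_N-S_P)b_j$ are $O_p(N^{-1/2}h^{-d})$ uniformly on $B_1$. Write

$$
(S_N-S_P)b_j=\psi(g_N)(A_N-A_P)b_j+[\psi(g_N)-\psi(g_P)]A_Pb_j.
$$

The function $\psi$ is bounded and Lipschitz, and $A_Pb_j$ is bounded on $B_1$. The required bounds thus follow from Lemma 1, with $H$ equal to $1\{Z=z\}$ times $\varepsilon$, $b_j(X)$ or $1$.

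Finally, a) is immediate, b) follows from (3) because $N^{-1}h^{-2d}=o(N^{-1/2})$ under A3, and c) follows from (4). ∎

**Proof of Theorem 2.** Apply Theorem 1 to the i.i.d. pairs $(Y_s,V(W_s;\theta_0))$. The difference in a) is zero for every $\theta$. ∎

### 5.2 Intermediate Lemmas and Proofs

The first lemma is the standard bound for a single kernel average, obtained as in Nadaraya (1965). For a function $H$ of one observation, let

$$
D(H)\equiv\sup_R\Big|\frac1N\sum_sH_s1\{X_s\in R\}-E\big[H\,1\{X\in R\}\big]\Big|,
$$

where $R$ ranges over all products of $d$ intervals.

**Lemma 1. Kernel Averages.** *For $p\ge2$, and with constants that do not depend on $H$:*

$$
\begin{aligned}
a)&:\ \|D(H)\|_{L^p}\le C_p\|H\|_{L^p}N^{-1/2},\\
b)&:\ \sup_x\Big|\frac1N\sum_sH_sL_h(x-X_s)-E[H\,L_h(x-X)]\Big|\le Ch^{-d}D(H).
\end{aligned}
$$

**Proof.** Part a) is the maximal inequality in Theorem 2.14.1 of van der Vaart and Wellner (1996), applied to the class $\{H1_R\}$. This class has envelope $|H|$ and a VC index bounded in terms of $d$ (see their Lemma 2.6.18 and Theorem 2.6.7).

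For b), write $\phi$ as a difference of two bounded nonnegative monotone functions. Each is the integral of the indicators of its upper level sets, which are intervals. Multiplying over coordinates shows that $y\mapsto L_h(x-y)$ is a signed mixture of indicators $1_R$ with total weight at most $Ch^{-d}$. ∎

The next lemma removes the trimming and the kernel tails together.

**Lemma 2. Localization.** *There is an event $G$, determined by the regressors, with $\Pr(G^c)=O(N^{-p})$ for every $p$. On $G$, uniformly for $x\in\mathcal C^I$, we have $g_N(x)\in J$, $\hat g(w)=g_N(x)+O(N^{-3/2})$, and (7).*

**Proof.** For a small constant $\eta>0$, let

$$
G\equiv\big\{D(1)+D(1\{Z=z\})\le\eta h^d\big\}.
$$

Since $\sqrt Nh^d\ge N^{1/4}$, Lemma 1a) and Markov's inequality give $\Pr(G^c)\le C_pN^{-p/4}$ for every $p\ge2$. On $G$, Lemma 1b) gives $|g_N-g_P|\le c/4$, so $g_N\in J$ on $B_1$. The empirical marginal distribution functions also satisfy (5) on $G$, so $B_0\subset\hat{\mathcal C}$.

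Work on $G$ and let $x\in B_1$. An observation within $\delta$ of $x$ lies in $B_0$ and is not trimmed. Thus, at any stage $j\le k$,

$$
K_{js}(w)=\ell_s+t_s,\qquad\ell_s\equiv1\{Z_s=z\}L_h(x-X_s),
$$

where, by A4,

$$
0\le t_s\le\sup_{|y|>\delta}K_h(y)\le Ch^{3/(2r)}\le CN^{-3/2}.
$$

This proves the claim about $\hat g$.

Let $u_s\equiv Y_s-\hat M_{j-1}(W_s)$ and $\bar u\equiv\sum_s\ell_su_s/\sum_s\ell_s$. We have $\sum_s\ell_s\ge Nc/4$, and $|u_s|\le2^kY^*$ by (2). The increment in (1) therefore equals

$$
\bar u+\frac{\sum_st_s(u_s-\bar u)}{\sum_s(\ell_s+t_s)}=\bar u+O(N^{-3/2}Y^*).
$$

Put $e_j\equiv\hat M_j(\cdot,z)-b_0$. Whenever $\ell_s\ne0$, we have $u_s=\varepsilon_s-e_{j-1}(X_s)$. As $\psi(g_N(x))=1/g_N(x)$, it follows that $\bar u=\xi(x)-S_Ne_{j-1}(x)$. Hence

$$
e_j=(I-S_N)e_{j-1}+\xi+O(N^{-3/2}Y^*)\quad\text{on }B_1.
$$

Iterating from $e_0=-b_0$, and using (6) to carry the remainders from $B_{j-1}$ to $B_j$, gives (7). ∎

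The gain of $h^2$ at each stage is a deterministic fact.

**Lemma 3. Population Bias.** *We have $\sup_{B_k}|b_k|=O(h^{2k})$.*

**Proof.** Let $\|f\|_{n,j}$ be the largest supremum over $B_j$ of the absolute partial derivatives of $f$ of orders $0,\dots,n$. By symmetry of $L_h$,

$$
\Delta f(x)\equiv\int L_h(y)[f(x+y)-f(x)]\,dy=\frac12\int L_h(y)[f(x+y)+f(x-y)-2f(x)]\,dy.
$$

Assumption A4 gives $\int|y|^2L_h(y)\,dy\le Ch^2$. Differentiating under the integral and applying Taylor's theorem therefore gives $\|\Delta f\|_{n,j}\le Ch^2\|f\|_{n+2,j-1}$.

On $B_1$ we have $\psi(g_P)=1/g_P$, and so

$$
(I-S_P)f=\frac{f\,g_P-A_Pf}{g_P}=\frac{f\,\Delta g-\Delta(fg)}{g_P}.
$$

There $g_P=L_h*g$ is at least $c/2$, and its derivatives up to order $2k$ are bounded uniformly in $h$. The product and quotient rules yield

$$
\|(I-S_P)f\|_{n,j}\le Ch^2\|f\|_{n+2,j-1},\qquad n+2\le2k.
$$

Apply this $k$ times, starting from $\|b_0\|_{2k,0}\le C$. ∎

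The last lemma takes the place of the expansion of denominators and the analysis of kernel products.

**Lemma 4. Replacement.** *The functional (8) satisfies, uniformly in $x$,*

$$
|E\,T(P_N)-T(P)|\le\frac{C}{Nh^{2d}}.
$$

**Proof.** Let $\mu$ and $\mu+\nu$ be finite nonnegative measures, and put $\sigma\equiv h^{-d}\|\nu\|_{TV}$. Since $L_h\le Ch^{-d}$, both $\|A_\nu\|$ and $\sup|g_\nu|$ are at most $C\sigma$. For $0\le t\le1$, let $\mu_t\equiv\mu+t\nu$ and $u\equiv g_{\mu_t}$. Both $u$ and $A_{\mu_t}$ are affine in $t$, so

$$
\begin{aligned}
\frac{d}{dt}S_{\mu_t}&=\psi'(u)\,g_\nu A_{\mu_t}+\psi(u)A_\nu,\\
\frac{d^2}{dt^2}S_{\mu_t}&=\psi''(u)\,g_\nu^2A_{\mu_t}+2\psi'(u)\,g_\nu A_\nu.
\end{aligned}
$$

Now $|A_{\mu_t}f|\le u\sup|f|$ pointwise, and $u\psi'(u)$ and $u\psi''(u)$ are bounded. These two operators therefore have norms at most $C\sigma$ and $C\sigma^2$. The first two derivatives of $\chi(u)$ obey the same bounds.

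Thus $T(\mu_t)$ is formed from $k+1$ bounded factors, and the product rule gives $|d^2T(\mu_t)/dt^2|\le C\sigma^2$. Each term of the first derivative at $t=0$ contains exactly one integration against $\nu$. By Fubini's theorem, that derivative equals $\int\gamma_\mu\,d\nu$ for a function $\gamma_\mu$ that does not depend on $\nu$ and is bounded by $Ch^{-d}$. Taylor's theorem gives

$$
\Big|T(\mu+\nu)-T(\mu)-\int\gamma_\mu\,d\nu\Big|\le Ch^{-2d}\|\nu\|_{TV}^2. \tag{9}
$$

Pass from $Q_0=P$ to $Q_N=P_N$ through the nonnegative measures

$$
Q_s\equiv\frac1N\big[\pi_1+\dots+\pi_s+(N-s)P\big].
$$

Apply (9) with $\mu=Q_{s-1}$ and $\nu=(\pi_s-P)/N$, so that $\|\nu\|_{TV}\le2/N$. The linear term has expectation zero, because $\pi_s$ has mean $P$ and is independent of $Q_{s-1}$. Hence

$$
|E\,T(Q_s)-E\,T(Q_{s-1})|\le Ch^{-2d}N^{-2}.
$$

Summing over $s=1,\dots,N$ completes the proof. ∎
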